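# The Value Functions of Infinite Horizon Stochastic Linear Programs with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted stochastic linear programs on an infinite horizon. They have finitely many i.i.d. scenarios and nonnegative costs, they are stationary after the first stage, and their decisions need not be bounded. We determine exactly which functions occur as the optimal value in dependence on the first stage right-hand side: they are the nonnegative, convex, lower semianalytic functions. Rational data give exactly the effectively lower semianalytic ones. A fair coin entering a single equation suffices.

A second theorem treats rational programs whose cost-to-go is finite and Lipschitz continuous on the entire space. On a cube, these still represent every nonnegative, convex, Lipschitz and effectively lower semianalytic function. Approximating their optimal value is $\Sigma^1_1$-hard.

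As further consequences, value iteration can fail at every countable ordinal, and the measurability of a worst-case value of one rational program is independent of ZFC. The random coefficient is indispensable: with deterministic matrices the cost-to-go is lower semicontinuous.

**Classification:** 90C15, 90C39, 03E15, 03D35

## 1 Introduction

Dynamic programming alternates minimization and expectation, so its foundations depend on knowing which functions these operations produce. Dommel and Pichler [7] show that the intermediate value functions of a multistage problem have Borel versions, if the horizon is finite and the objective is Hölder continuous in the decisions. They attribute the difficulties to trajectories of probability zero, and they treat the infinite horizon for bounded costs.

For general Borel data the value function is only lower semianalytic, cf. Blackwell [3], Strauch [20], Blackwell et al. [4] and Bertsekas and Shreve [2]. Value iteration may then have to be continued transfinitely, cf. Maitra and Sudderth [13]. The classical counterexamples, however, place a complicated set in the data. They leave open whether this theory is needed for a model given by finitely many linear inequalities and finitely many scenarios. Such models are typically studied under compactness or growth conditions, cf. Grinold [8] for the deterministic case and Shapiro and Ding [19] or Ju and Lan [11] for stochastic dual dynamic programming (SDDP).

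This paper determines the value functions of these linear models for nonnegative costs, without bounds on the decisions. They are convex and lower semianalytic, and our main result is that there is no further restriction. The entire class of Bertsekas and Shreve is therefore needed for linear programs driven by a coin, although every partial trajectory has positive probability.

One might attribute this to the boundary of the feasible set. Our second result shows that continuity is no remedy. We construct rational programs in which all constraints linking two stages, except the equation that reads the coin, may be violated at a linear price. Their cost-to-go is globally Lipschitz. On a cube they still represent every nonnegative convex Lipschitz function that is effectively lower semianalytic. In particular, no finite number of nested limits of a computable sequence approximates their optimal values.

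Undecidability is familiar in control, cf. Blondel and Tsitsiklis [5], and it was established recently for linear constraint loops with integer variables [22]. Our programs have no integer variables, so the decision maker can mix any discrete choices which a construction offers. The proof must accommodate these mixtures. It borrows two devices: the encoding of Diophantine equations by matrix products, cf. Salomaa and Soittola [18], and a counter, reset to an arbitrary value, which forces an event to recur, cf. Apt and Olderog [1] and Harel [9]. We use them to make every policy describe a measure on a prescribed analytic set. The parameter of the program is the barycenter of this measure, up to an error controlled by the cost of the policy.

**Outline.** Section 2 fixes the setting and Section 3 states the two representation theorems. They are proved in Section 4. Section 5 collects the consequences and treats deterministic matrices.

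## 2 Mathematical setting

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbb N=\{0,1,\dots\}$. We write $\mathcal X^*$ for the finite words over $\mathcal X$ and $|w|$ for the length of a word.

### 2.1 Informal description

We study the nested problem
$$\inf_{u_0}\ c_0^\top u_0+\gamma\,\mathbb E_{X_1}\inf_{u_1}\Big(c^\top u_1+\gamma\,\mathbb E_{X_2}\inf_{u_2}\big(c^\top u_2+\cdots\big)\Big),$$
where linear inequalities link consecutive decisions. Each expectation is a finite sum, and each truncation is a finite linear program. Three questions concern the passage to the infinite horizon.

(i) Is the cost-to-go Borel measurable?

(ii) Do the truncations determine the optimal value by passing to the limit?

(iii) Which functions arise as optimal values?

The answer to (iii) will show that the answers to (i) and (ii) are negative in general.

### 2.2 Mathematical exposition

**Definition 2.1** (Program). Let $X_1,X_2,\dots$ be independent and uniformly distributed on a finite set $\mathcal X$, and let $\gamma\in(0,1)$. A nonanticipative process $U_t=u_t(X_1,\dots,X_t)\in\mathbb R^d$ is a *feasible policy*, if
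$$A(X_t)U_t+B(X_t)U_{t-1}\ge b(X_t),\qquad t\ge1.$$
The *cost-to-go* and the *value function* are
$$V(u):=\inf\Big\{\mathbb E\sum_{t\ge1}\gamma^tc^\top U_t:\ U\text{ feasible},\ U_0=u\Big\},$$
$$\Phi(y):=\inf\big\{c_0^\top u+V(u):\ A_0u\ge b_0+B_0y\big\},\qquad y\in\mathbb R^n,$$
with $\inf\emptyset=\infty$. We always assume that the constraints imply $c^\top U_t\ge0$ for $t\ge1$ and $c_0^\top u\ge0$. Dropping all stages after $T$ gives the *truncations* $V^T$ and $\Phi^T$.

The program is *rational*, if $\gamma$ and all coefficients are rational. It is *elementary*, if $\mathcal X=\{0,1\}$ and the observation enters only through one equation $h_t=X_tq_{t-1}$, where $h$ and $q$ are two coordinates of the decision.

**Definition 2.2** (Analytic sets). A set $D\subset\mathbb R^k$ is *analytic*, if it is the projection to $\mathbb R^k$ of a set
$$(\mathbb R^k\times\mathbb N^{\mathbb N})\setminus\bigcup_{i\ge1}O_i,\tag{2.1}$$
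where each $O_i$ is the product of a (possibly empty) open rational box and a cylinder. It is *effectively analytic*, or $\Sigma^1_1$, if the sequence $(O_i)$ can be chosen computable. A function $f$ is *(effectively) lower semianalytic*, if $\{(y,\kappa):f(y)<\kappa\}$ is (effectively) analytic.

We use the standard closure properties of these classes, cf. Kechris [12] and Moschovakis [16, Chapter 3].

**Proposition 2.3.** *Every value function is convex and lower semianalytic. It is effectively lower semianalytic, if the program is rational.*

*Proof.* Convex combinations of feasible policies are feasible, which gives convexity. A policy is a point of the Polish space $(\mathbb R^d)^{\mathcal X^*}$. We have $\Phi(y)<\kappa$ if and only if there are a policy and a rational $\kappa'<\kappa$ such that all constraints hold and all partial sums of the expected cost are at most $\kappa'$. These are countably many linear inequalities, which can be listed computably for rational data. The assertion follows by projection. ∎

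The following two facts rely on finite dimension.

**Lemma 2.4** (Barycenters, cf. Rubin and Wesler [17]). *If an integrable random vector $Y$ takes its values in a convex set $D\subset\mathbb R^k$, then $\mathbb EY\in D$.*

*Proof.* Otherwise $D$ lies on one side of a hyperplane through $\mathbb EY$. Then $Y$ lies in this hyperplane almost surely, and induction on $k$ gives a contradiction. ∎

**Lemma 2.5.** *If $F\colon\mathbb R^n\times\mathbb R^d\to[0,\infty]$ is convex and Borel, then so is $y\mapsto\inf_uF(y,u)$.*

*Proof.* Minimize over one coordinate at a time, which preserves convexity. The sections of $\{F<\kappa\}$ in this coordinate are intervals and hence $\sigma$-compact. The projection is Borel by the Arsenin–Kunugui theorem [12, Theorem 18.18]. ∎

## 3 Representation theorems

Fix a rational $\gamma\in(0,1)$. The main result is the converse of Proposition 2.3.

**Theorem 3.1** (Characterization of value functions). *Let $f\colon\mathbb R^n\to[0,\infty]$.*

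*(i) The function $f$ is the value function of a program if and only if it is convex and lower semianalytic. The program can be chosen with $d=12n+90$ and with rational data $A,B,b,c$ that depend only on $n$ and $\gamma$. The function $f$ then enters through one real number in the first stage.*

*(ii) The function $f$ is the value function of a rational program if and only if it is convex and effectively lower semianalytic.*

*In both cases the program can also be chosen elementary, with a feasible policy from every $u\in\mathbb R^d$, and with $\Phi^T\equiv0$ for all $T$.*

The cost-to-go in this construction takes the value $\infty$. The next theorem avoids this.

**Theorem 3.2** (Lipschitz cost-to-go). *For $f\colon[-1,1]^n\to[0,\infty)$ the following are equivalent.*

*(i) There is a rational program with $\Phi=f$ on $[-1,1]^n$ whose cost-to-go is finite and Lipschitz continuous on $\mathbb R^d$.*

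*(ii) The function $f$ is convex, Lipschitz continuous and effectively lower semianalytic.*

*The program can be chosen elementary and with $\Phi^T\equiv0$ for all $T$. It can be computed from a description (2.1) of $\{(y,\kappa):f(y)<\kappa\}$ and integer bounds for $f$ and its Lipschitz constant.*

**Remark 3.3** (Caveat). The decisions in these programs are unbounded, and they grow faster than the discount factor decays. The theorems do not conflict with the usual results for compact decision sets or bounded costs.

## 4 The construction

We first check membership in closed convex sets by products of two matrices. We then pass to analytic convex cones, and finally reduce the randomness to one equation.

### 4.1 Tests for closed convex sets

**Definition 4.1** (Test). A *test* on $\mathbb R^3\times\mathbb R^j$ consists of rational matrices $L$, $M_0$, $M_1$ and a rational vector $\ell$. The pair $(p,m)$ *passes*, if
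$$\ell^\top M_{i_t}\cdots M_{i_1}L(p,m)\ge0\qquad\text{for all }t\ge0\text{ and }i_1,\dots,i_t\in\{0,1\}.$$

Passing is invariant under multiplication by positive numbers.

**Lemma 4.2** (Universal test). *For every $j$ there is a test, with $M_0,M_1$ of order $2j+5$, with the following property. For every nonempty compact convex $K\subset[-1,1]^j$ there is $\theta\in[0,1]$ such that, for $m\in[-1,1]^j$, the pair $\big((1,\theta,\theta^2),m\big)$ passes if and only if $m\in K$.*

*Proof.* Take Gaussian primes $\varpi_0,\dots,\varpi_j$ dividing distinct primes $\equiv1\pmod4$ and put $\zeta_l:=\varpi_l/\overline{\varpi_l}$. These are rational points of the unit circle, and they are multiplicatively independent by unique factorization. By Kronecker's theorem, every tail of the sequence $(\zeta_0^t,\dots,\zeta_j^t)$ is dense in the torus. The affine functions
$$g_t(m):=\frac1{j+1}\operatorname{Re}\Big(\zeta_0^t+\sum_{l=1}^j\zeta_l^tm_l\Big)$$
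thus accumulate at every affine function whose coefficients have modulus at most $1/(j+1)$. On the cube we have $|g_t|\le1$.

The test acts on $\mathbb C^{j+1}\times\mathbb R^3$. Put $L(p,m):=(p_1,m,p)$. The matrix $M_i$ multiplies the complex coordinates by $\zeta_0,\dots,\zeta_j$. On $\mathbb R^3$ it is the linear map that sends $(1,\theta,\theta^2)$ to $(1,3\theta-2i,(3\theta-2i)^2)$ for every $\theta$. For a suitable rational $\ell$, passing then means that
$$g_t(m)\le(3\theta_t-2)^2\tag{4.1}$$
for all $t$ and all words, where $\theta_0=\theta$ and $\theta_{t+1}=3\theta_t-2i_{t+1}$.

Given $K$, consider the affine functions which are negative on $K$ and have rational coefficients of modulus at most $1/(j+1)$. List them as $G_1,G_2,\dots$, each infinitely often. Choose $t_1<t_2<\cdots$ such that
$$t_{\nu+1}-t_\nu\to\infty,\qquad g_{t_\nu}<0\text{ on }K,\qquad g_{t_\nu}-G_\nu\to0.$$
Let $e_t=1$ for $t\in\{t_1,t_2,\dots\}$ and $e_t=0$ otherwise, and put $\theta:=\sum_{t\ge0}2e_t3^{-t-1}$.

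Along the word $e_0e_1\cdots$ we have $\theta_t=\sum_{\tau\ge t}2e_\tau3^{t-\tau-1}\in[0,1]$. If $e_t=0$, then $\theta_t\le1/3$ and the right-hand side of (4.1) is at least $1$. At $t=t_\nu$ it equals $\theta_{t+1}^2$, which tends to $0$ as $\nu\to\infty$. After the first deviation from this word, $\theta_t$ lies outside $(-1,2)$ and stays there, so that the right-hand side is again at least $1$.

Hence every $m\in K$ passes. If $m\notin K$, then some function in the list is positive at $m$, and (4.1) fails at a sufficiently late $t_\nu$. ∎

For rational programs we replace the parameter $\theta$ by the theorem of Davis, Putnam, Robinson and Matiyasevich [15]. It states that every computably enumerable subset of $\mathbb N^l$ has the form $\{a:\Pi(a,v)=0\text{ for some }v\in\mathbb N^{l'}\}$. The polynomial $\Pi$ has integer coefficients and can be computed from the enumeration. Put
$$\Lambda:=\{m\in\mathbb R^j:\|m\|\le m_1\}.$$

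**Lemma 4.3** (Diophantine test). *For a computably enumerable $W\subset\mathbb Z^j$ one can compute a test which ignores $p$, and which $m\in\Lambda$ passes if and only if $a^\top m\ge0$ for all $a\in W$.*

*Proof.* Choose $\Pi$ for the set $\{(a',a'')\in\mathbb N^{2j}:a'-a''\in W\}$. Let $Lm$ be the polynomial
$$(a',a'',v)\mapsto(a'-a'')^\top m+m_1\,\Pi(a',a'',v)^2\sum_{l}(a_l'+a_l''),$$
regarded as an element of the space of polynomials of a fixed, sufficiently large maximal degree. Let $M_0$ permute the variables cyclically, let $M_1$ shift the first variable by $1$, and let $\ell$ evaluate at $0$. Then $m$ passes if and only if $Lm$ is nonnegative at all nonnegative integer points. For $m\in\Lambda$ this is automatic wherever $\Pi\ne0$. The remaining points give the inequalities from $W$. ∎

### 4.2 Coding an analytic cone

Let $D\subset\mathbb R^k$ be an analytic convex cone with $0\in D$. For a binary word $w$, let $\#w$ be its number of ones. Let $G\subset\{0,1\}^{\mathbb N}$ consist of the sequences with infinitely many ones.

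**Lemma 4.4.** *There are rational points $\pi_w\in[-1,1]^k$, $w\in\{0,1\}^*$, with $\pi_w=0$ for $\#w=0$, such that:*

*(i) along the prefixes of every $\bar w\in G$ they converge to a point $\pi(\bar w)\in D$;*

*(ii) for every $\xi\in D\cap[-1,1]^k$ there is $\bar w\in G$ such that $\|\xi-\pi_w\|\le2^{-\#w}$ for all its prefixes $w$.*

*If $D$ is effectively analytic, then $w\mapsto\pi_w$ is computable.*

*Proof.* A word with $l$ ones determines $l$ numbers, the lengths of the blocks of zeros preceding the ones. Read each number, by division with remainder, as a pair consisting of a natural number and one of the $2^k$ closed subcubes of half the side length. Starting from $[-1,1]^k$, this gives a cube $Q_w$ of radius $2^{-l}$ and a cylinder $Z_w\subset\mathbb N^{\mathbb N}$ of length $l$.

Call $w$ *dead*, if $Q_w\times Z_w\subset O_i$ for some $i\le l$, with $O_i$ from (2.1). Extensions of dead words are dead. Let $\pi_w$ be $0$ for dead $w$, and the center of $Q_w$ otherwise.

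Along $\bar w\in G$ the sets $Q_w\times Z_w$ shrink to a point. It belongs to the set (2.1) exactly if no prefix is dead. As $0\in D$, this proves (i). Every point of $[-1,1]^k\times\mathbb N^{\mathbb N}$ arises in this way, which proves (ii). ∎

We give each binary word an address by $a_\emptyset:=1/2$ and $a_{wi}:=(a_w+2i)/3$. The number $a_w$ is the midpoint of a gap of length $3^{-|w|-1}$ of the Cantor set, and distinct words belong to distinct gaps. Hence
$$|a_w-a_{w'}|\ge3^{-|w|}/6\qquad\text{for }w'\ne w.\tag{4.2}$$
Let $j:=k+3$ and write $m=(\lambda,\alpha,\beta,\xi)\in\mathbb R^j$. We think of $\lambda$ as a mass and of $\alpha,\beta$ as the first two moments of its address. Define the linear maps
$$S_im:=\Big(\lambda,\ \frac{\alpha+2i\lambda}3,\ \frac{\beta+4i\alpha+4i^2\lambda}9,\ \xi\Big),\qquad\Delta_w(m):=9^{|w|}\big(\beta-2a_w\alpha+a_w^2\lambda\big).$$
Direct computation gives
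$$\Delta_{wi}(S_im)=\Delta_w(m)\qquad\text{and}\qquad|\Delta_w(m)|\le4\cdot9^{|w|}\|m\|.\tag{4.3}$$
Let $\mathcal C$ be the closed convex cone of all $m\in\Lambda$ with
$$\|\xi-\lambda\pi_w\|\le2^{-\#w}\lambda+72\,\Delta_w(m)\qquad\text{for all }w\in\{0,1\}^*.\tag{4.4}$$

**Remark 4.5.** Suppose that $m\in\Lambda$ and $(\alpha,\beta)=\lambda(a_{w'},a_{w'}^2)$. For $w\ne w'$ we have $72\Delta_w(m)\ge2\lambda$ by (4.2), so that (4.4) holds for $w$. Therefore $m\in\mathcal C$ if and only if $\|\xi-\lambda\pi_{w'}\|\le2^{-\#w'}\lambda$.

We distinguish two cases. In the *general case* we use the test of Lemma 4.2 and the number $\theta$ belonging to $K=\mathcal C\cap[-1,1]^j$. In the *effective case* $D$ is effectively analytic. Then (4.4) is a computable list of rational linear inequalities, and we use the test of Lemma 4.3 and $\theta:=0$.

### 4.3 The mass process

We define an auxiliary system with three scenarios. Its state is $s=(m^0,m^1,z,p,r)$, and we abbreviate $m:=m^0+m^1=(\lambda,\alpha,\beta,\xi)$. The state lies in the polyhedral cone
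$$\mathcal H:=\{s:\ m^0,m^1\in\Lambda,\ \ell^\top z\ge0,\ r\ge0\}.$$
It is linked to its successor $s'$ by $p'=p$ and
$$\begin{aligned}
&\text{scenario }0:&&m'=S_0m^0,&&z'=M_0z,&&r'\le r-\lambda',\\
&\text{scenario }1:&&m'=S_1m^1,&&z'=M_1z,\\
&\text{scenario }2:&&m'=m,&&z'=L(p,m).
\end{aligned}\tag{4.5}$$
Thus the mass is split between the scenarios $0$ and $1$, while scenario $2$ submits it to the test. The reserve $r$ is consumed in scenario $0$ and can be refilled otherwise.

**Definition 4.6** (Run). A *run* is a family $s_\omega\in\mathcal H$, $\omega\in\{0,1,2\}^*$. It *starts at* $\xi$, if the root satisfies
$$m=(\mu,\mu/2,\mu/4,\xi),\qquad p=\mu(1,\theta,\theta^2)\tag{4.6}$$
for some $\mu\ge0$. For $\omega\ne\emptyset$, let $\delta_\omega$ be the largest violation among the relations linking $s_\omega$ to its predecessor. The *defect* of the run is $\mathcal E:=\sum_\omega9^{|\omega|}\delta_\omega$.

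The next proposition is the core of both theorems.

**Proposition 4.7.** *(i) At every $\xi\in D$ there starts a run with defect $0$.*

*(ii) For every $\xi\in\mathbb R^k$ and every $N$ there starts a run at $\xi$ with $\delta_\omega=0$ for $|\omega|\le N$.*

*(iii) Let a run start at $\xi$. Suppose that $\mathcal E=0$ in the general case, or $\mathcal E<\infty$ in the effective case. Then there is $\xi'\in D$ with $\|\xi-\xi'\|\le289\,\mathcal E$.*

*Proof.* (i) Choose $\mu>\|\xi\|$, and choose $\bar w\in G$ for $\xi/\mu$ by Lemma 4.4(ii). For a history $\omega$, let $w$ be the binary word left after deleting all letters $2$.

If $w$ is a prefix of $\bar w$, followed there by the letter $i$, put
$$m^i:=(\mu,\mu a_w,\mu a_w^2,\xi),\qquad m^{1-i}:=0.$$
Let $r$ be $\mu$ times the number of consecutive zeros following $w$ in $\bar w$. This number is finite because $\bar w\in G$. If $w$ is not a prefix, put $m^0=m^1=0$ and $r=0$. Keep $p$ constant, start with $z=0$, and update $z$ by (4.5).

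All linking relations hold. By Remark 4.5 every occurring $m$ lies in $\mathcal C$, so $(p,m)$ passes the test. Hence $\ell^\top z\ge0$ throughout.

(ii) Repeat this construction with $\bar w=000\cdots$ and with $r:=\mu\max(N-|w|,0)$ on its prefixes. Remark 4.5 applies, since $\pi_w=0$ and $\#w=0$ for these words.

(iii) All words $w$ below are binary. We write $m_w=(\lambda_w,\alpha_w,\beta_w,\xi_w)$.

*Step 1: repeated tests become exact.* Put $\eta_w:=\sum_{l\ge1}\delta_{w2^l}$, where $2^l$ is the word of $l$ letters $2$. As $l\to\infty$, the vectors $m_{w2^l}$ converge to some $\hat m_w\in\Lambda$ with $\|\hat m_w-m_w\|\le\eta_w$. We claim that $\hat m_w\in\mathcal C$.

In the effective case fix $i_1,\dots,i_t\in\{0,1\}$. Since $\delta_\omega\to0$ as $|\omega|\to\infty$, we have
$$z_{w2^li_1\cdots i_t}\to M_{i_t}\cdots M_{i_1}L\hat m_w\qquad\text{as }l\to\infty.$$
The constraint $\ell^\top z\ge0$ shows that $\hat m_w$ passes, and the claim follows from Lemma 4.3.

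In the general case there are no violations. Then $\hat m_w=m_w$, the pair $(p,m_w)$ passes, and $\|m_w\|=\lambda_w\le\mu$. The claim follows from Lemma 4.2 if $\mu>0$, and it is trivial if $\mu=0$.

By (4.3), the difference of the two sides of (4.4) has Lipschitz constant at most $291\cdot9^{|w|}$ in $m$. Therefore
$$\|\xi_w-\lambda_w\pi_w\|\le2^{-\#w}\lambda_w+72\,\Delta_w(m_w)+291\cdot9^{|w|}\eta_w.\tag{4.7}$$

*Step 2: conservation.* By (4.5), both $|\lambda_{w0}+\lambda_{w1}-\lambda_w|$ and $\|\xi_{w0}+\xi_{w1}-\xi_w\|$ are at most $\delta_{w0}+\delta_{w1}$. By (4.3),
$$\big|\Delta_{w0}(m_{w0})+\Delta_{w1}(m_{w1})-\Delta_w(m_w)\big|\le4\cdot9^{|w|+1}(\delta_{w0}+\delta_{w1}).$$
We have $\Delta_\emptyset(m_\emptyset)=0$ by (4.6). Telescoping thus gives, for every $N$,
$$\Big\|\xi-\sum_{|w|=N}\xi_w\Big\|\le\mathcal E\qquad\text{and}\qquad\sum_{|w|=N}\Delta_w(m_w)\le4\mathcal E.$$
Further, $\sum_{|w|=N}9^N\eta_w\le\sum_{|\omega|>N}9^{|\omega|}\delta_\omega\to0$. Summing (4.7) yields
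$$\Big\|\xi-\sum_{|w|=N}\lambda_w\pi_w\Big\|\le289\,\mathcal E+\sum_{|w|=N}2^{-\#w}\lambda_w+o(1).\tag{4.8}$$

*Step 3: the limiting measure.* The violations are summable, so the limits
$$\nu[w]:=\lim_{l\to\infty}\sum_{v\in\{0,1\}^l}\lambda_{wv}$$
exist. They are nonnegative and satisfy $\nu[w]=\nu[w0]+\nu[w1]$. Hence they are the cylinder masses of a finite Borel measure $\nu$ on $\{0,1\}^{\mathbb N}$, and
$$\sum_{|w|=N}\big|\nu[w]-\lambda_w\big|\le\sum_{|\omega|>N}\delta_\omega\to0.\tag{4.9}$$
The reserve is nonnegative, so that (4.5) gives $\sum_{l\ge1}\lambda_{w0^l}\le r_w+\mathcal E<\infty$. With (4.9) it follows that the sequence $w000\cdots$ has $\nu$-measure zero. This holds for every $w$, and thus $\nu$ is concentrated on $G$.

By (4.9), Lemma 4.4(i) and dominated convergence, the sum on the right of (4.8) tends to $0$, and the sum on the left tends to $\xi':=\int_G\pi\,d\nu$. Since $D$ is a convex cone containing $0$, Lemma 2.4 gives $\xi'\in D$. ∎

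### 4.4 Reduction to one random equation

Write the linking relations of scenario $a\in\{0,1,2\}$, including $p'=p$, as $\mathsf A_as'+\mathsf B_as\ge0$, each equation giving two rows. The absolute row sums of $\mathsf A_a$ are at most $3$. Fix integers $\Gamma\ge6/\gamma$ and $R\ge1$.

The decision of the elementary program is $U_t=(s_t,s_t^0,s_t^1,q_t,h_t,\varepsilon_t)$ and its stage cost is $R\varepsilon_t$. With the abbreviations $h_t^0:=h_t$ and $h_t^1:=q_{t-1}-h_t$, the constraints are
$$s_t,s_t^0,s_t^1\in\mathcal H,\qquad q_t,\varepsilon_t\ge0,\qquad h_t=X_tq_{t-1},\tag{4.10}$$
and, for all $i,i'\in\{0,1\}$,
$$\|s_t-\Gamma s_{t-1}^i\|\le\varepsilon_t+h_t^i,\qquad\mathsf A_{i+i'}s_t^{i'}+\Gamma\,\mathsf B_{i+i'}s_{t-1}\ge-(\varepsilon_t+h_t^i)\mathbf 1.\tag{4.11}$$
We have $h_t^i=0$ for $i=X_t$ and $h^i_t=q_{t-1}$ otherwise. A large $q_{t-1}$ therefore switches off exactly the constraints of the outcome that did not occur.

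**Lemma 4.8.** *Let $U_0=(s,0,0,q_0,0,0)$ with $s\in\mathcal H$.*

*(i) If a run with root $s$ has defect $0$, then for sufficiently large $q_0$ there is a feasible policy with $\varepsilon\equiv0$. The same holds up to stage $2N$, if the run has no violations up to depth $N$.*

*(ii) A feasible policy with expected cost $J$ yields a run with root $s$ and defect at most $6J/R$.*

*Proof.* (i) For even $t$ put $\omega:=(X_1+X_2,\dots,X_{t-1}+X_t)$ and
$$(s_t,s_t^0,s_t^1):=\Gamma^t(s_\omega,0,0).$$
If $X_{t+1}=i$, put
$$(s_{t+1},s^0_{t+1},s^1_{t+1}):=\Gamma^{t+1}(0,s_{\omega i},s_{\omega(i+1)}).$$
The constraints (4.11) of the realized outcome hold with $\varepsilon=0$. Choose $q_{t-1}$ so large that the other constraints hold for both values of $X_t$.

(ii) For a binary history $\chi$, let $\bar s_\chi$ and $e_\chi$ be the values of $\Gamma^{-t}s_t$ and $\Gamma^{-t}\varepsilon_t$ at $\chi$, where $t=|\chi|$. Then
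$$J=R\sum_\chi(\gamma\Gamma/2)^{|\chi|}e_\chi\ge R\sum_\chi3^{|\chi|}e_\chi.$$
Two consecutive instances of (4.11) give
$$\mathsf A_{i+i'}\bar s_{\chi ii'}+\mathsf B_{i+i'}\bar s_\chi\ge-(e_{\chi i}+3e_{\chi ii'})\mathbf 1.$$
Encode the letters $0,1,2$ by $00,01,11$, and let $s_\omega:=\bar s_\chi$ for the code $\chi$ of $\omega$. Then $9^{|\omega|}=3^{|\chi|}$. Each history of odd length is used at most twice, so the defect is at most $6\sum_\chi3^{|\chi|}e_\chi$. ∎

*Proof of Theorem 3.1.* Necessity is Proposition 2.3. For sufficiency let $k:=n+2$ and
$$D:=\{0\}\cup\{\tau(1,y,\kappa):\ \tau>0,\ f(y)<\kappa\}.\tag{4.12}$$
This convex cone is analytic, and it is effectively analytic in (ii). We use the general case for (i) and the effective case for (ii).

In the first stage choose $U_0=(s,0,0,q_0,0,0)$ with $q_0\ge0$, where $s\in\mathcal H$ satisfies (4.6) with $\xi=(1,y,\kappa)$ and $\kappa\ge0$. Here $\mu$ and $\kappa$ are linear functions of $s$, and the first stage cost is $\kappa$. For the later stages take (4.10) and (4.11) with $R=1$, and add the constraint $\varepsilon_t\ge\Gamma\varepsilon_{t-1}$.

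From every state there is a feasible policy, since $\varepsilon_t$ may be large. If $\varepsilon_t>0$ at some history, however, the added constraint makes the expected cost infinite. By Lemma 4.8 and Proposition 4.7(i) and (iii), a given $\kappa$ can be completed to a solution of finite cost if and only if $(1,y,\kappa)\in D$. The total cost is then $\kappa$. Hence
$$\Phi(y)=\inf\{\kappa:f(y)<\kappa\}=f(y).$$
Proposition 4.7(ii) with $\kappa=0$ gives $\Phi^T\equiv0$.

In the general case only $\theta$ in (4.6) depends on $f$. With $j=n+5$, the state $s$ has $2j+(2j+5)+3+1=4n+29$ coordinates, so that $d=12n+90$. In the effective case all data are rational. ∎

*Proof of Theorem 3.2.* Assume (i). By Hoffman's bound [10], the first stage feasible set is Lipschitz in $y$ for the Hausdorff distance, wherever it is nonempty. As $c_0^\top u+V(u)$ is Lipschitz, so is $f$. The remaining properties follow from Proposition 2.3.

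Assume (ii), and define $D$ by (4.12) with $y\in[-1,1]^n$. Take the preceding program in the effective case, but without the constraint $\varepsilon_t\ge\Gamma\varepsilon_{t-1}$ and with $R$ chosen below. From any state one can move to $s_1=s_1^0=s_1^1=0$ and $q_1=0$ at finite cost, and then stay at zero for free. Thus $V$ is finite. It is convex and positively homogeneous, and hence Lipschitz. As before, $\Phi\le f$ on the cube and $\Phi^T\equiv0$.

On the cube, $f$ is the supremum of its supporting affine functions $y\mapsto g_0+g^\top y$ at interior points. They satisfy $|g_0|+\sum_l|g_l|\le H$ for an integer $H$ computable from the given bounds. Every $(\tau',y',\kappa')\in D$ satisfies $g_0\tau'+g^\top y'\le\kappa'$.

Consider a solution with first stage cost $\kappa$ and subsequent cost $J<\infty$. Lemma 4.8(ii) and Proposition 4.7(iii) give a point of $D$ within distance $289\cdot6J/R$ of $(1,y,\kappa)$. Consequently
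$$f(y)\le\kappa+1734\,(H+1)\,J/R.$$
With $R:=1734(H+1)$ we obtain $f\le\Phi$ on the cube. All steps of the construction are computable from the given information. ∎

## 5 Consequences and specific problems

### 5.1 Measurability and value iteration

Convexity imposes no restriction along a paraboloid. For $g\colon\mathbb R^n\to[0,\infty]$ define, with the Euclidean norm $|\cdot|_2$,
$$f(y,y'):=\begin{cases}0&\text{if }y'>|y|_2^2,\\ g(y)&\text{if }y'=|y|_2^2,\\ \infty&\text{otherwise.}\end{cases}\tag{5.1}$$
This function is convex, and it is (effectively) lower semianalytic if $g$ is. By Theorem 3.1, *every* nonnegative lower semianalytic function thus has the form $\Phi(y,|y|_2^2)$.

Value iteration starts with $V^0=0$ and applies the Bellman operator
$$W\mapsto\gamma\,\mathbb E\inf\big\{c^\top u'+W(u'):\ A(X_1)u'+B(X_1)\,\cdot\ \ge b(X_1)\big\}.$$
It is continued transfinitely by taking suprema at limit ordinals.

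**Corollary 5.1.** *There is a rational elementary program with $d=114$ such that:*

*(i) the cost-to-go $V$ is not Borel measurable;*

*(ii) value iteration does not reach $V$ at any countable ordinal;*

*(iii) no policy that is Borel measurable in the initial state is feasible with finite cost from all states where $V$ is finite.*

*Proof.* Take the rational stationary data of Theorem 3.1(i) for $n=2$. The assertions concern only these data. Let $g$ vanish on an analytic non-Borel subset of $\mathbb R$ and equal $1$ elsewhere. For a suitable first stage, $\Phi$ is the function (5.1), which is not Borel. Lemma 2.5 gives (i). By the same lemma all countable iterates are convex and Borel, which gives (ii). A policy as in (iii) would make $\{V<\infty\}$ a Borel set. But here $V$ takes only the values $0$ and $\infty$, so this contradicts (i). ∎

Every finite history has positive probability, so that passing to another version, as in [7], is not possible here.

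### 5.2 Computation of the optimal value

**Corollary 5.2.** *For every $\Sigma^1_1$ set $N\subset\mathbb N$ there is an algorithm which maps $e\in\mathbb N$ to a rational elementary program with finite Lipschitz cost-to-go, whose optimal value is $0$ if $e\in N$ and $1$ otherwise.*

*In particular, no expression $\lim_{k_1}\cdots\lim_{k_l}F(\mathrm{data},k_1,\dots,k_l)$ with computable rational-valued $F$ approximates the optimal values of all such programs within $1/3$.*

*Proof.* Apply Theorem 3.2 to the constant function $f=1-\mathbf 1_N(e)$ and fix $y=0$. The relation $f<\kappa$ means that $\kappa>1$, or that $\kappa>0$ and $e\in N$. It is $\Sigma_1^1$, uniformly in $e$. An approximation as stated would make every $\Sigma^1_1$ set arithmetical, which is false. ∎

### 5.3 Worst-case values

Additional axioms of set theory have been used to secure measurability in robust optimization, cf. Carassus and Ferhoune [6]. The issue already arises for one rational program with an uncertain first stage parameter.

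**Corollary 5.3.** *If ZFC is consistent, there is a rational elementary program for which ZFC neither proves nor refutes that*
$$W(y_1):=\sup_{y_2\in[0,1]}\Phi\big(y_1,y_2,y_1^2+y_2^2\big),\qquad y_1\in[0,1],$$
*is Lebesgue measurable.*

*Proof.* There is a parameter-free $\Sigma^1_2$ definition of a set $P\subset[0,1]$ which is not Lebesgue measurable in Gödel's constructible universe, cf. [16, Chapter 5]. Identify $\mathbb N^{\mathbb N}$ with the irrationals of $[0,1]$. Then $P$ is the projection of $[0,1]^2\setminus N$ for an effectively analytic set $N$. Theorem 3.1(ii), applied to (5.1) with $g=1-\mathbf 1_N$, gives a specific program for which ZFC proves $W=\mathbf 1_P$. On the other hand, all $\Sigma^1_2$ sets are measurable under Martin's axiom and the negation of the continuum hypothesis. These axioms are consistent relative to ZFC, cf. Martin and Solovay [14]. ∎

### 5.4 SDDP with deterministic matrices

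In many applications of SDDP only the right-hand side is random. The next theorem shows that Theorem 3.1 cannot hold in this class.

**Theorem 5.4.** *Suppose that $A$ and $B$ in Definition 2.1 are deterministic. Then $V^T\uparrow V$, the cost-to-go is lower semicontinuous, and it is attained where it is finite. The value function $\Phi$ is Borel.*

The proof rests on the following lemma. A related compactness statement for deterministic loops with integer variables is [21, Theorem 44].

**Lemma 5.5.** *Let $u_\emptyset$ and vectors $b_\omega$, $\omega\in\mathcal X^*\setminus\{\emptyset\}$, be given, and let $\omega^-$ denote the predecessor of $\omega$. If the system $Au_\omega+Bu_{\omega^-}\ge b_\omega$ is solvable up to every finite depth, then it is solvable.*

*Proof.* After changing $b$ at depth one we may assume that $u_\emptyset=0$. Recall that a system of linear *equations*, each involving finitely many unknowns, is solvable if all its finite subsystems are.

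For a sequence $v=(v_t)$ with $v_0=0$ put $\sigma_t(v):=Av_t+Bv_{t-1}$. Call row $i$ *loose* at time $t$, if for every $T\ge t$ there is $v$ with $\sigma_1(v),\dots,\sigma_T(v)\ge0$ and $\sigma_t^i(v)>0$. Otherwise call $(t,i)$ *tight*. Delaying $v$ by one step shows that a loose row remains loose. Let $t_i\le\infty$ be the first time at which row $i$ is loose, and let $\bar t$ bound the finite $t_i$.

*Step 1: there is a sequence $g$ with $\sigma_t^i(g)=0$ for all tight $(t,i)$, and $\sigma^i_{t_i}(g)>0$ whenever $t_i<\infty$.* Consider the initial segments $(v_1,\dots,v_{\bar t})$ of the sequences with $\sigma^i_t(v)=0$ for all tight $(t,i)$ with $t\le T$. They form subspaces which decrease in $T$ and are thus constant from some $T_0$ on. For large $T_1$, the inequalities $\sigma_1,\dots,\sigma_{T_1}\ge0$ force all tight equations up to $T_0$. Add up witnesses of looseness for the finitely many pairs $(t_i,i)$ at horizon $T_1$. The initial segment of this sum lies in all the subspaces. It therefore extends to a solution $g$ of all tight equations.

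*Step 2: the tight rows can be satisfied.* For tight $(t,i)$, Farkas' lemma gives an identity $-\sigma_t^i=\sum_{\tau\le T}\rho_\tau^\top\sigma_\tau$ with $\rho_\tau\ge0$. Apply it along a path through a node $\omega$ of depth $t$. It bounds $(Au_\omega+Bu_{\omega^-})^i$ from above, uniformly over all solutions of depth at least $T$. Along a diagonal subsequence of solutions of increasing depth, these quantities converge to numbers $\bar b_\omega^i\ge b_\omega^i$. Every finite subsystem of the equations
$$(Au_\omega+Bu_{\omega^-})^i=\bar b^i_\omega,\qquad(|\omega|,i)\text{ tight},$$
is solvable, because the range of a matrix is closed. So the entire system has a solution $\bar u$.

*Step 3: the loose rows can be repaired.* Put $u_\omega:=\bar u_\omega+\sum_{l<|\omega|}C_l\,g_{|\omega|-l}$. The term with $C_l$ does not affect row $i$ before time $t_i+l$, and it enters with a positive coefficient at that time. In particular, the tight rows are unchanged. There are finitely many nodes at each depth. We can thus choose $C_0,C_1,\dots$ successively so large that every row $i$ with $t_i<\infty$ holds at all nodes of depth $t_i+l$. ∎

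*Proof of Theorem 5.4.* Let $\bar V:=\sup_TV^T(u)$ be finite, and take optimal solutions of the truncations. Their costs at each fixed node $\omega$ are nonnegative and bounded. Along a subsequence they converge to numbers $k_\omega$, whose expected discounted sum is at most $\bar V$ by Fatou's lemma.

Add the rows $-c^\top u_\omega\ge-k_\omega$ to the constraints. The enlarged system is solvable up to every finite depth, since the feasible right-hand sides of a finite system form a closed set. Lemma 5.5 gives a feasible policy of cost at most $\bar V$. Hence $V=\sup_TV^T$, with attainment.

The functions $V^T$ are polyhedral, so $V$ is lower semicontinuous. Finally, $\{(y,\kappa):\Phi(y)<\kappa\}$ is the projection of a $\sigma$-compact set, and thus it is Borel. ∎

## 6 Summary

We have identified the value functions of discounted stochastic linear programs with nonnegative costs, finitely many i.i.d. scenarios and stationary data after the first stage. They are the nonnegative, convex, lower semianalytic functions, and rational data give the effective members of this class. A discrete setting alone therefore does not ensure Borel measurability on an infinite horizon.

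A finite Lipschitz cost-to-go is of course measurable, but the truncations can still miss the optimal value entirely, and approximating it remains $\Sigma_1^1$-hard. The constructions use unbounded decisions and one random matrix coefficient. With deterministic matrices, value iteration converges to a lower semicontinuous cost-to-go, even if the decisions are unbounded.
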